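\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[parfill]{parskip}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\mar}{mar}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\tZ}{\mathcal{Z}}
\newcommand{\oG}{\mathsf{G}}
\newcommand{\oM}{\mathsf{M}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}

\title{Beyond the Margin: Rank-Free Rates for Sign Series Completion\\
under Arbitrary Sampling}
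\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tensor is sign representable if every thresholding of it has low sign-rank.
The known guarantees for completing such tensors under arbitrary sampling rely on
exponential search, or else on a margin that can be as small as that of a random
matrix. We give an algorithm that needs neither. For $d\times d$ matrices whose
sign-rank and bit precision are $d^{o(1)}$, it runs in time $\exp(d^{o(1)})$ and,
from $n$ noiseless entries drawn from any unknown distribution, attains the
minimax error $d^{1+o(1)}/n$. It attains $(d^{1+o(1)}/n)^{1/2}$ under random sign
flips, and squared error $(d^{1+o(1)}/n)^{1/4}$ under bounded noise of known
variance. None of these exponents depends on the rank. For fixed rank and
polylogarithmic precision, the time is quasi-polynomial if $d^{1+o(1)}$ is
replaced by $d^{1+\delta}$. For order-$K$ tensors, $d$ becomes
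$d^{\lceil K/2\rceil}$. No incoherence, smoothness, or expansion is assumed. The
method learns a separate coordinate system for every row and column, and it
creates a margin where none existed.
\end{abstract}

\section{Introduction}\label{sec:intro}

Multiway data are often a nonlinear image of a simple latent structure, and then
the signal has high rank. \citet{lee2021} proposed to measure the complexity of a
signal tensor $\Theta$ through its sign series $\{\sgn(\Theta-\pi)\}_\pi$. They
call $\Theta$ $r$-sign representable if each member of the series is the sign
pattern of a tensor of rank at most $r$. The family contains low-rank tensors,
their monotone transformations, block models, and min/max hypergraphons.

Two features make their theory attractive. The $n$ observed entries may come from
an arbitrary distribution. And the error bound has the form $(dr/n)^c$, with an
exponent $c$ that does not depend on $r$. We call such a rate \emph{rank-free}.
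The bound, however, concerns a global minimizer of a zero-one loss over low-rank
tensors. Their alternating algorithm is not known to find this minimizer, and
even recognizing matrices of sign-rank three is NP-hard \citep{bhangale2015}. The
same difficulty has been present for sign matrices since \citet{srebro2004}. This
leaves two questions.
\begin{itemize}
\item Q1 [Sample size]. Can a sign representable matrix be completed from nearly
$d$ entries, under arbitrary sampling, without exponential search?
\item Q2 [Rate]. Can such an algorithm have a rank-free rate, for all sample
sizes, with noise, and with a rank that grows with $d$?
\end{itemize}

\subsection{Inadequacies of spectral and margin-based methods}

Consider a $d\times d$ sign matrix $M$ of sign-rank $r$. Under uniform sampling,
one can approximate $M$ by a low-rank matrix using the packing bound of
\citet{haussler1995}, and then apply singular value thresholding
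\citep{chatterjee2015}. The resulting rate is about $(d/n)^{1/(r+1)}$. Its
exponent deteriorates with $r$, and the argument fails under general sampling.
Faster rates are known for one-bit and single index models, but they require a
regular link and bounded latent entries \citep{davenport2014,cai2013,ganti2015}.

Under general sampling, the standard tool is the max-norm relaxation. Its sample
size bound is of order $d/\mar(M)^2$ \citep{srebro2005}, where
\[
\mar(M)=\max_{u_i,v_j}\ \min_{i,j}\ M(i,j)\langle u_i,v_j\rangle
\]
and the maximum is over unit vectors of any dimension. Convex methods succeed for
ranking patterns, which have sign-rank two \citep{hazan2012}. At sign-rank three
the margin can already be polynomially small \citep{hatami2022}.
Proposition~\ref{prop:margin} below gives matrices of constant sign-rank, with
$O(\log d)$-bit factors, whose margin is $d^{-1/2+\varepsilon}$. For them the
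margin bound asks for $d^{2-2\varepsilon}$ of the $d^2$ entries.

\subsection{Our contributions}

We answer both questions affirmatively for signals of finite precision. Let
$2^{-B}$ be the margin of the rank-$r$ representations. Factors stored with $b$
bits have $B=O(b+\log r)$. Our sample size is polynomial in $B$, whereas margin
bounds are polynomial in $2^B$. For matrices with $r,B=d^{o(1)}$,
Theorem~\ref{thm:main} gives the following errors in time $\exp(d^{o(1)})$, for
every sampling distribution.
\begin{center}
\begin{tabular}{llc}
\hline
Observations & Loss & Error\\
\hline
Noiseless entries & mean absolute error & $d^{1+o(1)}/n$\\
Signs flipped at a constant rate & misclassification & $(d^{1+o(1)}/n)^{1/2}$\\
Bounded noise of known variance & mean squared error & $(d^{1+o(1)}/n)^{1/4}$\\
\hline
\end{tabular}
\end{center}
The first rate is minimax optimal up to the factor $d^{o(1)}$. To our knowledge,
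no published algorithm with this running time attains even a small constant error
from $d^{1+o(1)}$ entries, already for noiseless matrices of sign-rank three with
$O(\log d)$-bit factors.

The method builds on two lines of work. The first uses linear changes of
coordinates to create a margin. It includes the lower bound of
\citet{forster2002}, the rescaled perceptron of \citet{dunagan2008}, and learning
algorithms for halfspaces and functions of halfspaces
\citep{blum1998,diakonikolas2021,alman2026}. Those algorithms see the points that
they rescale. In completion, neither the row vectors nor the column vectors are
seen. The second line decomposes a graph into pieces with few large eigenvalues
and searches their eigenspaces \citep{kolla2011,arora2015}. We connect the two.
When the margin is small, the sampling graph must be correlated with the hidden
vectors, and its eigenvectors tell us how to rescale them.

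The result has limits. The running time is quasi-polynomial at best, not
polynomial, and it depends on $B$. With noise, we need an unbiased estimate of
the squared signal, and we do not claim that the exponents are minimax. For
tensors of odd order we use $d^{\lceil K/2\rceil}$ entries rather than $d^{K/2}$.

\subsection{Notation}

Put $\sgn(x)=1$ for $x\ge0$ and $\sgn(x)=-1$ for $x<0$. We identify a tensor in
$\R^{d\times\cdots\times d}$ of order $K\ge2$ with its unfolding, whose rows and
columns are indexed by $I=[d]^{\lceil K/2\rceil}$ and
$J=[d]^{\lfloor K/2\rfloor}$. Let $V$ be the disjoint union of $I$ and $J$, and
let $N=|V|\ge3$. Only the unfolding is used, so unequal dimensions need no
changes.

We write $|x|$ for the Euclidean norm. The operator, Frobenius, and Schatten
norms are $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_{S_p}$. For a vector $q$ and
a matrix $G$ indexed by $V$, let $q(P)=\sum_{v\in P}q_v$ and
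$G(P,P')=\sum_{u\in P,v\in P'}G_{uv}$. Unless stated otherwise, $c$, $C$, and the
constants in $O(\cdot)$ are absolute. Running time counts real arithmetic
operations, with eigendecomposition as a polynomial-time primitive.

Throughout, $\delta\in(0,1)$, $2\le r\le N$, $B\ge1$, and
\begin{equation}\label{eq:kappa}
t=\left\lceil\frac4\delta\log\left(\frac{e\log N}{\log r}\right)\right\rceil,
\qquad \kappa=r^t .
\end{equation}
Note that $\kappa\ge\max(4r,\log N)$. For fixed $\delta$, the quantity $\kappa$ is
polylogarithmic in $N$ if $r$ is fixed, and it is $N^{o(1)}$ if $r=N^{o(1)}$.

\section{Model and proposal overview}\label{sec:model}

Let $\Theta$ have entries in $[-1,1]$. Let $\Pi$ be an unknown distribution on
$I\times J$, which may depend on $\Theta$. We observe $n$ independent copies of
$(\omega,Y)$, where
\[
\omega\sim\Pi,\qquad Y\in[-1,1],\qquad \E[Y\mid\omega]=\Theta(\omega).
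\]
The errors are
$\mathrm{MAE}=\E_{\omega\sim\Pi}|\hat\Theta(\omega)-\Theta(\omega)|$ and
$\mathrm{MSE}=\E_{\omega\sim\Pi}(\hat\Theta(\omega)-\Theta(\omega))^2$. We study
three settings.
\begin{itemize}
\item[(N1)] \emph{No noise.} $Y=\Theta(\omega)$.
\item[(N2)] \emph{Sign flips.} $Y\in\{\pm1\}$ and $\Theta=\lambda M$, where $M$ is
a sign tensor and $\lambda\in(0,1]$ is known.
\item[(N3)] \emph{Estimable second moment.} Each observation comes with a
variable $Y'\in[-1,1]$ such that $\E[Y'\mid\omega]=\Theta(\omega)^2$.
\end{itemize}
If the noise variance $\sigma^2(\omega)$ is known, then (N3) holds with
$Y'=Y^2-\sigma^2(\omega)$. If each sampled entry is measured twice independently,
then (N3) holds with $Y'$ equal to the product of the measurements, whatever the
noise distribution.

Here is the idea. Suppose that a level of the sign series equals
$\sgn\langle z_i,z_j\rangle$ for hidden vectors $z_v\in\R^r$. Give each $v\in V$
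an invertible matrix $A_v$, which we call its \emph{frame}. Then
\[
\langle z_i,z_j\rangle=(A_iz_i)^\top\,(A_i^{-\top}A_j^{-1})\,(A_jz_j).
\]
The middle factor is known. Normalize all three factors. If their product is
typically not too small, a semidefinite program finds a predictor that correlates
with the signs. If it is typically tiny, then $\Pi$ selects unusual pairs of
hidden vectors. In that case the second moments of these vectors correlate with a
leading eigenvector of a reweighted sampling graph. Rescaling along that
eigenvector decreases a potential whose range is $O(B+\log r)$.

We do not know which eigenvector is the right one, so we try all of them. To keep
the search small, we first cut the graph into pieces with few large eigenvalues.
Boosting then turns the correlated predictor into an accurate one.

\section{Geometric properties of sign representable tensors}\label{sec:geometry}

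\subsection{Sign-rank and precision}

\begin{defn}[Precision]
An \emph{$(r,B)$-realization} of a sign matrix $M$ is a family of unit vectors
$z_v\in\R^r$, $v\in V$, with $M(i,j)\langle z_i,z_j\rangle\ge2^{-B}$ for all
$(i,j)$. We write $\Theta\in\sP(r,B)$ if $\sgn(\Theta-\pi)$ has an
$(r,B)$-realization for every $\pi\in[-1,1]$. Different levels may use unrelated
vectors.
\end{defn}

Every $r$-sign representable tensor lies in $\sP(r+1,B)$ for some $B$. Indeed, add
a small positive constant to a rank-$r$ tensor with the required signs, unfold
it, and normalize the factors. There are only finitely many distinct levels. In
the usual examples $B$ is small.

\begin{example}[Low-rank, generalized linear, and single index models]
Let $\Theta=g(\tZ)$, where $g$ is any monotone function and $\tZ$ is a sum of $r$
outer products of integer vectors with entries at most $2^b$ in absolute value.
Each level is $\pm\sgn(2\tZ-s)$ for an odd integer $s=O(r2^{Kb})$. The entries of
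$2\tZ-s$ are nonzero integers. Hence $\Theta\in\sP(r+1,O(Kb+\log r))$. The link
may have jumps, and the factors may be coherent or ill-conditioned.
\end{example}

\begin{example}[Block models and min/max hypergraphons]
If $\Theta$ has $r$ blocks, each level is a sum of $r$ outer products with
entries in $\{0,\pm1\}$. If $\Theta$ is a monotone function of
$\max_kx^{(k)}_{i_k}$, or of the minimum, each level is $\pm(1-2\one_{\rm box})$.
In both cases $B=O(\log r)$, even if the block values and the $x^{(k)}_i$ are
arbitrary real numbers.
\end{example}

Small precision does not make the margin useful.

\begin{prop}[Nearly the smallest possible margin]\label{prop:margin}
For every $\varepsilon>0$ there are $r$ and $C_\varepsilon$ such that, for
infinitely many $d$, some $d\times d$ sign matrix
$M\in\sP(r,C_\varepsilon\log d)$ has $\mar(M)\le d^{-1/2+\varepsilon}$.
\end{prop}

\subsection{Creating a margin by rescaling}\label{sec:frames}

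Fix unit vectors $z_v\in\R^r$. Let $\tilde z_v=z_v+\xi_v$, where the $\xi_v$ are
independent and uniform in the ball of radius $2^{-B}/4$. Inner products change
by less than $2^{-B}$, so the perturbation preserves the signs of a realization.
It is used only in the analysis. Given frames with $\det A_v=1$, define
\[
x_v=\frac{A_v\tilde z_v}{|A_v\tilde z_v|},\qquad
\Gamma_{ij}=\frac{A_i^{-\top}A_j^{-1}}{\|A_i^{-\top}A_j^{-1}\|_F},\qquad
\mu_{ij}=x_i^\top\Gamma_{ij}x_j,\qquad
X_v=\E_\xi\,x_vx_v^\top-\frac{\Id}{r}.
\]
The \emph{local margin} $\mu_{ij}\in[-1,1]$ has the sign of
$\langle\tilde z_i,\tilde z_j\rangle$. Let $\Psi$ be the list of the $r^4$
functions
\[
\psi(i,j)=\Gamma_{ij}(a,b)\,\Gamma_{ij}(a',b'),\qquad a,a',b,b'\in[r].
\]
They are bounded by one and computable from the frames.

\begin{lem}[Margin or correlation]\label{lem:dichotomy}
Let $w\ge0$ be weights on $I\times J$ with sum $|w|$. At least one of the
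following holds.
\begin{itemize}
\item[(i)] $\sum_{i,j}w_{ij}\,\E_\xi\mu_{ij}^2\ge|w|/(2r^2)$.
\item[(ii)] There are $\psi\in\Psi$, a coordinate function $f(v)=X_v(a,a')$, and
$g\colon V\to[-1,1]$ with
\[
\Big|\sum_{i,j}w_{ij}\psi(i,j)\big(f(i)g(j)+f(j)g(i)\big)\Big|
\ge\frac{|w|}{4r^6}.
\]
\end{itemize}
\end{lem}

Knowledge of a function correlated with $f$ allows progress, and the total amount
of progress is bounded.

\begin{lem}[Potential]\label{lem:potential}
Let $\Phi_v(A)=\E_\xi\log|A\tilde z_v|^2$. Then $\Phi_v(\Id)\le\log4$, and
$\Phi_v(A)\ge-C(B+\log r)$ whenever $\det A=1$. If $D$ is symmetric, $\tr D=0$,
and $\|D\|\le1$, then $\det e^{-D/2}=1$ and
\[
\Phi_v(e^{-D/2}A_v)\le\Phi_v(A_v)-\tr(DX_v)+\|D\|^2 .
\]
\end{lem}

\subsection{Localizing the sampling graph}\label{sec:local}

Let $G$ be a symmetric nonnegative matrix on $V$. Let $q$ be positive vertex
weights with $\min_vq_v\ge q(V)/(2N)$. For $P\subset V$ with $G(P,P)>0$ and
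$v\in P$, define
\[
\rho(P)=\frac{G(P,P)}{q(P)},\qquad
q^P_v=G(\{v\},P)+\rho(P)q_v,\qquad
\nu_v=\frac{q^P_v}{q^P(P)}.
\]
Thus $q^P(P)=2G(P,P)$. Every symmetric matrix $U$ \emph{induces} a self-adjoint
operator on $L^2(P,\nu)$, namely $f\mapsto\sum_{u\in P}U_{vu}f(u)/q^P_v$. Let
$\oG$ be the operator induced by $G$. It is a contraction in $L^1(\nu)$ and in
$L^2(\nu)$.

\begin{prop}[Localization]\label{prop:local}
Given $S\subset V$ with $G(S,S)>0$, one can find in time $\mathrm{poly}(N,t)$ a
set $P\subset S$ such that
\[
\rho(P)\ge(2N)^{-2\delta}\rho(S)\qquad\text{and}\qquad
\|\oG\|_{S_{2t}}\le r^2 .
\]
\end{prop}

The proof adapts the random walk argument of \citet{arora2015}. We allow a small
set to lose a small power of its density. In return, the walk on the final piece
nearly mixes within $t=O(\delta^{-1}\log\log N)$ steps.

\section{Tensor completion via rescaling}\label{sec:estimation}

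\subsection{Estimation error and sample complexity}

The core of the method finds a predictor that correlates with a residual $\alpha$
of low sign-rank. It needs noisy access to $\alpha$, and to a nonnegative weight
$\beta$ that marks where $\alpha$ is large.

\begin{thm}[Weak sign estimation]\label{thm:weak}
Let $\alpha,\beta$ be functions on $I\times J$ with $0\le\beta\le|\alpha|$, and let
$\theta=\E_\Pi\beta$. Suppose that unit vectors $z_v\in\R^r$ satisfy
\[
\sgn(\alpha(i,j))\langle z_i,z_j\rangle\ge2^{-B}
\quad\text{whenever }\Pi(i,j)\alpha(i,j)\ne0 .
\]
We observe independent triples $(\omega,\hat\alpha,\hat\beta)$, where
$\omega\sim\Pi$ and $\hat\alpha,\hat\beta\in[-1,1]$ have conditional means
$\alpha(\omega),\beta(\omega)$. Given $\theta_0,p_0\in(0,1]$,
Algorithm~\ref{alg:weak} uses
\[
n_0=(B\kappa)^{C}N^{1+6\delta}\theta_0^{-2}\log(2/p_0)
\]
triples and time $\exp((B\kappa)^C)\,\mathrm{poly}(n_0)$, and returns
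$T\colon I\times J\to[-1,1]$. If $\theta\ge\theta_0$, then with probability at
least $1-p_0$,
\[
\E_\Pi[\alpha T]\ge\gamma\theta,\qquad\text{where }\gamma=cr^{-4}N^{-2\delta}.
\]
\end{thm}

Our main result follows by applying Theorem~\ref{thm:weak} to successive
residuals.

\begin{thm}[Tensor estimation error]\label{thm:main}
There is an absolute constant $C$ such that the following holds with
$L=(B\kappa)^C$. Let $\Theta\in\sP(r,B)$, let $\Pi$ be arbitrary, and let
$n\le N^4$. In each setting there is an estimator, computable from the data and
$(r,B,\delta)$ in time $e^{L}N^C$, with the stated error.
\begin{itemize}
\item[(a)] Under (N1),
$\displaystyle\quad\E\,\mathrm{MAE}\le\frac{LN^{1+\delta}}{n}$.
\item[(b)] Under (N2),
$\displaystyle\quad\E\,\PP_{\omega\sim\Pi}\big(\hat M(\omega)\ne M(\omega)\big)
\le\Big(\frac{LN^{1+\delta}}{\lambda^2n}\Big)^{1/2}$.
\item[(c)] Under (N3),
$\displaystyle\quad\E\,\mathrm{MSE}\le\Big(\frac{LN^{1+\delta}}{n}\Big)^{1/4}$.
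\end{itemize}
\end{thm}

The condition $n\le N^4$ is harmless, since the tensor has fewer than $N^2$
entries. The next statement follows from~\eqref{eq:kappa}. For its second part,
let $\delta$ tend to zero slowly.

\begin{cor}[Running time]\label{cor:time}
Fix the order $K$, so that $N\asymp d^{\lceil K/2\rceil}$.
\begin{itemize}
\item[(i)] If $r$ and $\delta$ are fixed and $B$ is polylogarithmic in $d$, then
$L$ is polylogarithmic and the running time is quasi-polynomial.
\item[(ii)] If $r,B=d^{o(1)}$, then Theorem~\ref{thm:main} holds with
$LN^{1+\delta}=d^{\lceil K/2\rceil+o(1)}$ and running time $\exp(d^{o(1)})$.
\end{itemize}
\end{cor}

We compare these bounds with the known barriers. Sign matrices with constant rows
belong to $\sP(2,1)$ and have VC dimension $d$. Every estimator therefore has
noiseless error at least $c\min(1,d/n)$ for some $\Pi$ \citep{ehrenfeucht1989}, so
(a) is minimax optimal for matrices up to $d^{o(1)}$. The exponent in (b) agrees
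with the Kesten--Stigum threshold, which predicts that a block model with
$1/\varepsilon$ groups needs $d/\varepsilon^2$ entries for efficient recovery; see
\citet{luo2024} for low-degree evidence for this threshold. For even $K$, the
sample size $d^{K/2}$ is the conjectured computational threshold for noisy
low-rank tensors, even under uniform sampling \citep{barak2016}.

\subsection{The algorithm}\label{sec:alg}

For a function $\phi$ on $I\times J$, let $[\phi]$ be the symmetric matrix on $V$
with entry $\Pi(i,j)\phi(i,j)$ at $(i,j)$ and $(j,i)$, and zeros elsewhere. For a
known function $\psi$, a batch of $m$ triples gives the unbiased estimate
\[
\widehat{[\beta\psi]}=\frac1m\sum_{s=1}^m\hat\beta_s\,\psi(i_s,j_s)
\big(e_{i_s}e_{j_s}^\top+e_{j_s}e_{i_s}^\top\big),
\]
and $\widehat{[\alpha\psi]}$ is defined likewise. Write
$\|U\|_q=\|Q^{-1/2}UQ^{-1/2}\|$ with $Q=\mathrm{diag}(q)$. Let
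\[
E_{aa'}=\tfrac12(e_ae_{a'}^\top+e_{a'}e_a^\top)-\one\{a=a'\}\,\Id/r .
\]
This matrix is symmetric and traceless, has norm at most one, and satisfies
$\tr(E_{aa'}X_v)=X_v(a,a')$. The parameters are
\begin{gather*}
\rho_0=\frac{(2N)^{-2\delta}}{40},\qquad \tau=\frac1{32r^6},\qquad
k=\kappa^{32},\qquad \eta=\frac{\tau}{4k},\qquad
R=\left\lceil\frac{C_1(B+\log r)}{\eta^2}\right\rceil,\\
\zeta=c_1\rho_0\tau N^{-\delta},\qquad
m=\left\lceil(B\kappa)^{C_2}\,\frac{N\log(2/p_0)}{\theta_0^2\zeta^2}\right\rceil,
\end{gather*}
where $c_1$ is a small absolute constant and $C_1,C_2$ are large ones.

We use the following result of \citet{alon2006}. There are an absolute constant
$c_0>0$ and a deterministic polynomial-time algorithm that, given a real matrix
$U$, finds sign vectors $f,g$ such that $f^\top Ug$ is at least $c_0$ times its
maximum over vectors with entries in $[-1,1]$.

\begin{algorithm}[ht]
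\caption{Weak sign estimation by rescaling}\label{alg:weak}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $R+3$ independent batches of $m$ triples.
\State \emph{Weights.} From the first batch compute
$\hat q_v=\theta_0/N+m^{-1}\sum_{s:\,v\in\omega_s}(\hat\beta_s+\theta_0)$. Put
$q'_v=2\max(\hat q_v,\theta_0/N)$ and $q_v=q'_v+q'(V)/N$.
\State \emph{Graph.} From the second batch form $\widehat{[\beta]}$. By
semidefinite programming, minimize $\|G-\widehat{[\beta]}\|_q$ to within $\zeta$
over symmetric, entrywise nonnegative $G$ with $G(\{v\},V)\le q_v$ for all $v$.
\State \emph{Pieces.} Set $S=V$. While $G(S,S)\ge q(V)/40$, apply
Proposition~\ref{prop:local} to $S$, record the piece $P$, and remove it from $S$.
\State \emph{Frames.} For each piece, grow a tree of depth $R$ whose nodes are
families of frames $(A_v)_{v\in P}$. The root has $A_v=\Id$. Use a fresh batch at
each depth. At a node, for every $\psi\in\Psi$, take the operator induced by
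$\widehat{[\beta\psi]}$, and take its $k$ leading orthonormal eigenfunctions,
ordered by absolute eigenvalue (all of them if $|P|<k$). For every such
eigenfunction $h$, every $a,a'\in[r]$, and both signs, create the child
\[
A_v\leftarrow e^{-D_v/2}A_v,\qquad
D_v=\pm\frac\eta4\,h(v)\,\one\{|h(v)|\le2/\eta\}\,E_{aa'} .
\]
\State \emph{Prediction.} For each piece, each node, and each $a,b\in[r]$, use the
last batch to form $\widehat{[\alpha\,\Gamma(a,b)]}$. Apply the Alon--Naor
algorithm to its $(P\cap I)\times(P\cap J)$ block. Keep the node, the indices, and
the signs $f,g$ of largest empirical value. On this block set
$T(i,j)=f(i)g(j)\Gamma_{ij}(a,b)$.
\Statex \textbf{Output:} $T$, extended by zero outside the blocks.
\end{algorithmic}
\end{algorithm}

\section{Proofs}\label{sec:proofs}

Section~\ref{sec:pfgeom} proves the results of Section~\ref{sec:geometry}.
Sections~\ref{sec:pfweak} and~\ref{sec:pfmain} prove the two theorems.

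\subsection{Proofs for Section~\ref{sec:geometry}}\label{sec:pfgeom}

\begin{proof}[Proof of Proposition~\ref{prop:margin}]
Fix an even $\ell>2/\varepsilon$. Constants in this proof depend on $\ell$. Index
rows and columns by $[s]^\ell$, so that $d=s^\ell$, and let
\[
W(x,y)=\sum_{a\le\ell/2}x_ay_a-\sum_{a>\ell/2}x_ay_a .
\]
Each of the two sums takes at most $\ell s^2$ values. By Cauchy--Schwarz,
$W=0$ on at least $d^2/(\ell s^2)$ entries.

Let $\phi(u)=\big(u^{-1}\sin(\pi u/(2\ell+2))\big)^{2\ell+2}$. This is an even,
nonnegative function with $2\ell$ finite moments, and its Fourier transform is
supported in $[-1/2,1/2]$. Let $p$ be the monic orthogonal polynomial of degree
$\ell$ for the weight $\phi$. It is even and has simple roots, so $p(0)\ne0$. Put
$g=p\phi$. Its moments of order less than $\ell$ vanish, so
$|\hat g(\xi)|\le C|\xi|^\ell$. Also $\hat g$ is supported in $[-1/2,1/2]$.

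Set $M=\sgn p(W/s)$. As a function of the integer $W$, it changes sign at most
$\ell$ times. It is therefore the sign of a product of at most $\ell$ factors
$2W-w_a$, with odd integers $w_a=O(s)$. This product is a nonzero integer.
Expanding it in the monomials of $x$ gives a realization with
$r=\binom{2\ell}{\ell}$ and $B=O(\log d)$.

The matrix $U=g(W/s)$ satisfies $UM=|U|$ entrywise. Hence
$\mar(M)\sum_{x,y}|U(x,y)|\le d\|U\|$. The entries with $W=0$ give
$\sum|U|\ge cd^2/s^2$.

It remains to bound $\|U\|$. The large sieve inequality \citep{montgomery1973}
says that the matrix $(e^{2\pi\mathrm{i}\vartheta_xy})_{x,\,y\in[s]}$ has squared
norm at most $s+1/\Delta$ if the $\vartheta_x$ are $\Delta$-separated modulo one.
For $\vartheta_x=\xi x/s$ and $0<|\xi|\le1/2$, this is at most $2s/|\xi|$. The
matrix $e^{2\pi\mathrm{i}\xi W/s}$ is a Kronecker product of $\ell$ such matrices.
By Fourier inversion,
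\[
\|U\|\le\int_{-1/2}^{1/2}|\hat g(\xi)|\,(2s/|\xi|)^{\ell/2}\,d\xi\le C\sqrt d .
\]
Thus $\mar(M)\le Cd^{-1/2+2/\ell}$, which suffices for large $s$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dichotomy}]
Let $S_v=\E_\xi x_vx_v^\top=X_v+\Id/r$. By independence,
$\E_\xi\mu_{ij}^2=\tr(S_i\Gamma_{ij}S_j\Gamma_{ij}^\top)$. Since
$\|\Gamma_{ij}\|_F=1$,
\[
\E_\xi\mu_{ij}^2-\frac1{r^2}
=\sum_{a,a',b,b'}\Gamma_{ij}(a,b)\Gamma_{ij}(a',b')
\Big(X_i(a,a')S_j(b,b')+\frac{\one\{a=a'\}}{r}X_j(b,b')\Big).
\]
Multiply by $w_{ij}$ and sum. If (i) fails, the left side is less than
$-|w|/(2r^2)$. One of the $2r^4$ sums on the right then has absolute value at
least $|w|/(4r^6)$. This sum pairs a coordinate of $X$ on one side of $V$ with a
function bounded by one on the other side. Let $g$ be the latter function,
extended by zero.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
The first bound follows from $|\tilde z_v|\le2$. If $\det A=1$, the top singular
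value of $A$ is at least one. So $|A\tilde z_v|\ge|\langle e,\tilde z_v\rangle|$
for a unit vector $e$. The variable $\langle e,\tilde z_v\rangle$ has density at
most $F=4\sqrt r\,2^B$. Therefore
$\E\log|\langle e,\tilde z_v\rangle|\ge-\log(2F)-1$, which gives the second bound.

Finally, $\log y\le y-1$ and $e^{-D}\preceq\Id-D+D^2$ give
\[
\Phi_v(e^{-D/2}A_v)-\Phi_v(A_v)=\E_\xi\log(x_v^\top e^{-D}x_v)
\le-\tr(DS_v)+\|D\|^2 .
\]
Since $\tr D=0$, we have $\tr(DS_v)=\tr(DX_v)$ and $\det e^{-D/2}=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Start with $P=S$. Call $U\subset P$ \emph{trapping} if
\[
0<\nu(U)\le1/4\qquad\text{and}\qquad G(U,U)>\nu(U)^\delta q^P(U).
\]
For $v\in P$ let $h_{v,s}=\oG^s(\one_v/\nu_v)$. Examine all superlevel sets of
$h_{v,s}+h_{v,s+1}$, for $v\in P$ and $0\le s<t$. If one is trapping, replace $P$
by it, recompute $q^P$, $\nu$, $\oG$, and repeat. Otherwise stop.

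\emph{Density.} Since $q^P\ge\rho(P)q$ and $q^P(P)=2\rho(P)q(P)$, a trapping set
satisfies
\[
\frac{q(U)}{q(P)}\le2\nu(U)\le\nu(U)^{1/2}\le\frac12,\qquad
\rho(U)\ge\nu(U)^\delta\rho(P)\ge\Big(\frac{q(U)}{q(P)}\Big)^{2\delta}\rho(P).
\]
Every nonempty set has weight at least $q(V)/(2N)$. So there are at most
$\log_2(2N)$ replacements, and the density bound follows by telescoping.

\emph{Spectrum.} Consider the final $P$, with norms taken in $L^p(\nu)$. Fix $v$
and write $h_s=h_{v,s}$ and $\chi_s=\|h_s\|_2^2$. We claim that for $s<t$,
\begin{equation}\label{eq:decay}
\chi_{s+1}\le7\chi_s^{1-\delta/4}.
\end{equation}
Put $\chi=\chi_s$. If $\chi<64$, the claim follows from $\chi_{s+1}\le\chi$.
Otherwise let $f=h_s+h_{s+1}$ and $f'=f\one\{f>\sqrt\chi\}$. Then $f\ge0$ and
\[
\|f\|_1\le2,\qquad \|f\|_2\le2\sqrt\chi,\qquad \|f-f'\|_2^2\le2\sqrt\chi .
\]
For $y\ge0$, the set $U=\{f'^2>y\}$ is a superlevel set of $f$, and
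$\nu(U)\le2/\sqrt\chi\le1/4$. It is not trapping, so
$G(U,U)\le2\chi^{-\delta/2}q^P(U)$. Integrating over $y$ gives
\[
\sum_{u,u'\in P}G_{uu'}\min(f'(u),f'(u'))^2
\le2\chi^{-\delta/2}\sum_{u\in P}q^P_uf'(u)^2 .
\]
The same sum with $\max$ in place of $\min$ is at most $2\sum_uq^P_uf'(u)^2$. By
Cauchy--Schwarz,
\[
\langle f',\oG f'\rangle\le2\chi^{-\delta/4}\|f'\|_2^2\le8\chi^{1-\delta/4}.
\]
Moreover,
$\langle f,\oG f\rangle-\langle f',\oG f'\rangle\le2\|f\|_2\|f-f'\|_2\le6\chi^{3/4}$.
By nonnegativity,
$\chi_{s+1}=\langle h_{s+1},\oG h_s\rangle\le\frac12\langle f,\oG f\rangle$. This
proves~\eqref{eq:decay}.

Now $\chi_0=1/\nu_v\le4N$, and $(1-\delta/4)^t\le\log r/\log N$
by~\eqref{eq:kappa}. Hence
\[
\chi_t\le7^{4/\delta}(4N)^{(1-\delta/4)^t}\le\kappa^3\cdot4r\le\kappa^4 .
\]
It follows that $\tr\oG^{2t}=\sum_v\nu_v\|h_{v,t}\|_2^2\le\kappa^4=(r^2)^{2t}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:weak}}\label{sec:pfweak}

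There are at most $N$ pieces, each node has at most $2kr^6$ children, and
$R=(B\kappa)^{O(1)}$. So the algorithm forms at most $\exp((B\kappa)^{O(1)})$
empirical matrices. This gives the running time. The sample size is $(R+3)m$, and
$\zeta^{-2}=O(r^{12}N^{6\delta})$, which gives $n_0$. Assume from now on that
$\theta\ge\theta_0$.

\emph{Step 1: all estimates are accurate.} Let $p_v$ and $w_v$ be the row sums of
$[1]$ and $[\beta]$. Their totals are $2$ and $2\theta$. The estimate $\hat q_v$
has mean
\[
\bar q_v=w_v+\theta_0p_v+\theta_0/N .
\]
Its summands are bounded by $2$ and have second moment at most $4p_v$. Since
$\bar q_v^2\ge\theta_0^2p_v/N$ and $\bar q_v\ge\theta_0/N$, Bernstein's inequality
gives $|\hat q_v-\bar q_v|\le\bar q_v/2$ for all $v$, except with probability
$2N\exp(-cm\theta_0^2/N)$. On this event,
\begin{equation}\label{eq:q}
q_v\ge\bar q_v,\qquad 2\theta\le q(V)\le30\theta .
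\end{equation}
By construction, $\min_vq_v\ge q(V)/(2N)$.

Let $|\psi|\le1$ be determined by earlier batches. A summand of
$\widehat{[\beta\psi]}$ or $\widehat{[\alpha\psi]}$, multiplied on both sides by
$Q^{-1/2}$, has norm at most $N/\theta_0$. Its expected square is diagonal, with
entries at most $(p_v/q_v)(N/\theta_0)\le N/\theta_0^2$.

The matrix Bernstein inequality \citep{tropp2012} applies to an average of $m$
independent, centered, symmetric $N\times N$ matrices, each of norm at most $b$
and with expected square of norm at most $\sigma^2$. It says that the average has
norm above $\zeta$ with probability at most
$2N\exp(-m\zeta^2/(2\sigma^2+2b\zeta/3))$. Here this is at most
$2N\exp(-cm\theta_0^2\zeta^2/N)$.

The frames at a node are determined before the batch used at that node is drawn,
and all frames are determined before the last batch. Take a union bound, batch by
batch. With probability at least $1-p_0$, \eqref{eq:q} holds and every empirical
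matrix in the algorithm is within $\zeta$ of its target in $\|\cdot\|_q$. We work
on this event.

\emph{Step 2: the pieces carry enough weight.} The matrix $[\beta]$ is feasible in
line 2, so $\|G-[\beta]\|_q\le3\zeta$. Hence
\[
G(V,V)\ge2\theta-3\zeta q(V)\ge q(V)/20 .
\]
Removing a set $U$ lowers $G(S,S)$ by at most $2q(U)$. When line 3 stops, the
pieces therefore satisfy
\begin{equation}\label{eq:volume}
\sum_Pq(P)\ge q(V)/80\ge\theta/40 .
\end{equation}
Each call has $\rho(S)\ge1/40$, so each piece has $\rho(P)\ge\rho_0$.

Fix a piece $P$. Write $\sum_P$ for a sum over
$(i,j)\in(P\cap I)\times(P\cap J)$. Put $\zeta'=\zeta/\rho_0=c_1\tau N^{-\delta}$.
Since $q^P\ge\rho_0q$, a matrix with $\|\cdot\|_q\le\zeta$ induces an operator of
norm at most $\zeta'$. Also,
\begin{equation}\label{eq:mass}
\sum\nolimits_P\Pi\beta\ \ge\ \tfrac12\big(G(P,P)-3\zeta q(P)\big)\ \ge\ q^P(P)/8 .
\end{equation}

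\emph{Step 3: every reweighting has few large eigenvalues.} Let $\oM_\psi$ and
$\hat\oM_\psi$ be the operators induced by $[\beta\psi]$ and
$\widehat{[\beta\psi]}$. The entries of $\oM_\psi$ are dominated in absolute value
by those of $\oM_1$. So $\|\oM_\psi\|\le\|\oM_1\|$. Expanding the trace as a sum
over closed walks also gives $\tr\oM_\psi^{2t}\le\tr\oM_1^{2t}$. Since
$\|\oM_1-\oG\|\le3\zeta'$ and $1/(2t)\le\delta$,
\[
\|\hat\oM_\psi\|\le1+4\zeta'\le2,\qquad
\|\hat\oM_\psi\|_{S_{2t}}\le r^2+4N^{1/(2t)}\zeta'\le2r^2 .
\]
All eigenvalues of $\hat\oM_\psi$ after the leading $k$ therefore have absolute
value at most
\[
2r^2k^{-1/(2t)}=2r^{-14}\le\tau/4 .
\]

\emph{Step 4: some node has a large margin.} Call a node \emph{good} if
alternative (i) of Lemma~\ref{lem:dichotomy} holds for the weights $\Pi\beta$ on
the block of $P$. Define the potential of a node as
$\Phi=\sum_{v\in P}\nu_v\Phi_v(A_v)$. We show that a node that is not good has a
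child whose potential is smaller by at least $\eta^2/16$.

At such a node, alternative (ii) and~\eqref{eq:mass} give $\psi\in\Psi$,
$f(v)=X_v(a,a')$, and $g$ with
\[
|f|,|g|\le1,\qquad |\langle f,\oM_\psi g\rangle_\nu|\ge\tau .
\]
Replacing $\oM_\psi$ by $\hat\oM_\psi$ costs at most $\tau/4$. By Step 3, dropping
all but the leading $k$ eigenfunctions costs at most another $\tau/4$. Each
remaining eigenfunction $h$ contributes at most $2|\langle f,h\rangle_\nu|$. So one
of them has $|\langle f,h\rangle_\nu|\ge\tau/(4k)=\eta$.

Let $\bar h=h\one\{|h|\le2/\eta\}$. Since $\|h\|_2=1$, we have
$\|h-\bar h\|_1\le\eta/2$, and so $|\langle f,\bar h\rangle_\nu|\ge\eta/2$. Consider
the child given by $\psi$, $h$, $(a,a')$, and the sign of
$\langle f,\bar h\rangle_\nu$. It has $\|D_v\|\le1/2$. By
Lemma~\ref{lem:potential}, the potential changes by at most
\[
-\frac\eta4\,|\langle f,\bar h\rangle_\nu|+\frac{\eta^2}{16}\|\bar h\|_2^2
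\le-\frac{\eta^2}{16}.
\]
The root has $\Phi\le\log4$, and every node has $\Phi\ge-C(B+\log r)$. By the
choice of $R$, the tree contains a good node.

\emph{Step 5: a good node yields a predictor.} On the support of $\Pi$, the local
margin has the sign of $\alpha$ wherever $\alpha\neq0$. Hence
$\alpha\mu=|\alpha||\mu|\ge\beta\mu^2$ there. At a good node, by~\eqref{eq:mass},
some outcome of the perturbations $\xi$ satisfies
\[
\sum_{a,b\in[r]}\ \sum\nolimits_P\Pi(i,j)\alpha(i,j)\Gamma_{ij}(a,b)\,x_i(a)x_j(b)
=\sum\nolimits_P\Pi\alpha\mu\ \ge\ \frac{q^P(P)}{16r^2}.
\]
One pair $(a,b)$ contributes at least $q^P(P)/(16r^4)$. For vectors bounded by
one, the empirical and true values of each bilinear form in line 5 differ by at
most $\zeta'q^P(P)$. The selected predictor therefore satisfies
\[
\sum\nolimits_P\Pi\alpha T\ \ge\ \Big(\frac{c_0}{16r^4}-2\zeta'\Big)q^P(P)
\ \ge\ \frac{c\rho_0}{r^4}\,q(P).
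\]
The blocks are disjoint. Summing over the pieces and using~\eqref{eq:volume}
gives $\E_\Pi[\alpha T]\ge cr^{-4}N^{-2\delta}\theta$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pfmain}

It is enough to prove the bounds with $N^{1+36\delta}$ in place of
$N^{1+\delta}$, because replacing $\delta$ by $\delta/36$ changes $\kappa$ to at
most $\kappa^{36}$. In each part we reach error $O(\varepsilon)$, where
$\varepsilon$ is the claimed bound. Constant factors are absorbed by enlarging
$C$. We may assume $\varepsilon<1$. Since $n\le N^4$, we have
$\log(1/\varepsilon)=O(\log N)$. Powers of $r$ and $\log N$ are absorbed into
powers of $\kappa$.

\subsubsection{Estimating one sign tensor}

Let $M$ have an $(r,B)$-realization. We use boosting with the logistic loss
\citep{friedman2000}. Put
\[
\ell(x)=\log(1+e^{-x}),\qquad u(x)=-\ell'(x)=\frac1{1+e^x},\qquad
\Lambda=\log\frac{8}{\gamma^2\varepsilon}.
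\]
We have $\ell''\le u$ and $u(x+s)\le e^{|s|}u(x)$. These facts and a direct
comparison give
\begin{equation}\label{eq:logistic}
\ell(x+s)\le\ell(x)-(s-s^2)u(x)\quad(|s|\le\tfrac12),\qquad
u(x)\le\ell(x)\le4\Lambda u(x)\quad(|x|\le\Lambda).
\end{equation}

Maintain a score $F\colon I\times J\to[-\Lambda,\Lambda]$, starting from $F=0$.
Write $\bar u=\E_\Pi u(MF)$ and $\mathcal L=\E_\Pi\ell(MF)$. Each round uses fresh
data. First estimate $\bar u$, and stop if the estimate is at most $2\varepsilon$.
With enough draws, we stop whenever $\bar u<\varepsilon$, and only when
$\bar u\le3\varepsilon$. If we do not stop, we obtain $T$ with
\begin{equation}\label{eq:edge}
\E_\Pi[u(MF)\,MT]\ge\gamma\bar u
\end{equation}
as described below. We then replace $F$ by $F+\gamma T/2$, clipped to
$[-\Lambda,\Lambda]$.

By~\eqref{eq:logistic} and~\eqref{eq:edge}, the step lowers $\mathcal L$ by at
least $\gamma^2\bar u/4$. Clipping raises it by at most
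$\ell(\Lambda)\le\gamma^2\varepsilon/8\le\gamma^2\bar u/8$. So each round multiplies
$\mathcal L$ by at most $1-\gamma^2/(32\Lambda)$. Since $\bar u\le\mathcal L$, we stop
within $O(\gamma^{-2}\log^2N)$ rounds, and we impose this limit on the algorithm.
The output $\hat M=\sgn F$ has misclassification probability at most
$2\bar u\le6\varepsilon$.

It remains to obtain~\eqref{eq:edge} and to count draws. We allow each step to
fail with probability $N^{-C'}$, where $C'$ is so large that the total failure
probability is at most $\varepsilon$.

\emph{Exact signs.} Keep each draw with probability $u(MF)$. The retained draws
have a distribution proportional to $u(MF)\Pi$. Apply Theorem~\ref{thm:weak} to
this distribution with $\hat\alpha=M$, $\hat\beta=1$, and $\theta_0=1$. This
gives~\eqref{eq:edge}. By Chernoff's bound, $O(n_0/\varepsilon)$ draws suffice
both for this call and for the stopping test. The total over all rounds is
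\[
(B\kappa)^{O(1)}N^{1+10\delta}/\varepsilon .
\]

\emph{Flipped signs.} For $\phi\colon\{\pm1\}\to[-1,1]$, the statistic
\[
\lambda\,\frac{\phi(1)+\phi(-1)}2+Y\,\frac{\phi(1)-\phi(-1)}2
\]
lies in $[-1,1]$ and has conditional mean $\lambda\phi(M(\omega))$
\citep[as in][]{natarajan2013}. So we can apply Theorem~\ref{thm:weak} with
$\beta=\lambda u(MF)$, $\alpha=M\beta$, and $\theta_0=\lambda\varepsilon$. This
gives~\eqref{eq:edge}. By Hoeffding's inequality, $n_0$ further draws suffice for
the stopping test. The total over all rounds is
\[
(B\kappa)^{O(1)}N^{1+10\delta}/(\lambda\varepsilon)^2 .
\]
This proves part (b), since $M=\sgn\Theta$ has an $(r,B)$-realization.

\subsubsection{Noiseless sign series}

Under (N1), each draw reveals $\sgn(\Theta(\omega)-\pi)$ at every level. Take $H=n$
and $\mathcal H=\{-1,-1+1/H,\dots,1\}$. Using the same sample at every level,
compute $\hat M_\pi$ for each $\pi\in\mathcal H$. Following \citet{lee2021}, set
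\[
\hat\Theta=\frac1{2H+1}\sum_{\pi\in\mathcal H}\hat M_\pi .
\]
The corresponding average of the true signs is
$(2\lfloor H\Theta\rfloor+1)/(2H+1)$, which is within $1/H$ of $\Theta$. Each
$\hat M_\pi$ has expected misclassification probability at most $7\varepsilon$. By
linearity of expectation, $\E\,\mathrm{MAE}\le14\varepsilon+1/n$. This proves part
(a).

\subsubsection{Noisy sign series}

Under (N3), the signs of the levels are not observed. Instead we boost on the
level sets of the current estimate, as in \citet{kalai2004} and
\citet{globus2023}. The sign series supplies exactly what this requires: on the
set where the estimate equals $\pi$, the residual has the sign of $\Theta-\pi$.

Put $\gamma'=cr^{-4}N^{-6\delta}$, with $c$ as in Theorem~\ref{thm:weak}. Let
$H=\lceil2/(\gamma'\varepsilon)\rceil$, and define the grid $\mathcal H$ as above.
Since $\varepsilon^4\ge LN^{-3+36\delta}$, we have $H\le N$ when $C$ is large.
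Maintain an estimate $F\colon I\times J\to\mathcal H$, starting from $F=0$, and
write $\Delta=\E_\Pi(\Theta-F)^2$.

In each round, form a larger matrix with rows $I\times\mathcal H$ and columns
$J\times\mathcal H$. Send $(i,j)$ to its entry $((i,\pi),(j,\pi))$, where
$\pi=F(i,j)$. This matrix has $N'=(2H+1)N\le N^3$ rows and columns in total. Use
\[
\hat\alpha=\frac{Y-F}2,\qquad \hat\beta=\frac{Y'-2FY+F^2}4 .
\]
These lie in $[-1,1]$. Their conditional means are $\alpha=(\Theta-F)/2$ and
$\beta=\alpha^2\le|\alpha|$, so $\theta=\Delta/4$. Give the index $(v,\pi)$ the
vector $z_v$ from a realization of $\sgn(\Theta-\pi)$. Then the hypothesis of
Theorem~\ref{thm:weak} holds on the support of the new sampling distribution.
Apply that theorem with $\theta_0=\varepsilon/4$ and $p_0=1/2$. Passing from $N$
to $N'$ changes $\kappa$ to $\kappa^{O(1)}$. We obtain $T$, viewed as a function on
$I\times J$, such that
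\[
s:=\E_\Pi[\alpha T]\ge\gamma'\Delta/4
\]
with probability at least $1/2$ whenever $\Delta\ge\varepsilon$. For every value
of $\Delta$, therefore,
$\E[4s^2\mid F]\ge\gamma'^2(\Delta^2-\varepsilon^2)/8$.

Let $\hat s$ be the average of $\hat\alpha T$ over
$\lceil64/(\gamma'\varepsilon)^2\rceil$ fresh draws. Since $|T|\le1$,
\[
\E_\Pi(\Theta-F-2\hat sT)^2\le\Delta-4s^2+4(\hat s-s)^2 .
\]
The last term has mean at most $(\gamma'\varepsilon)^2/16$. Clip $F+2\hat sT$ to
$[-1,1]$, which does not increase the loss. Then round each entry to a
neighboring grid point, at random and without bias. This adds at most
$1/(4H^2)\le(\gamma'\varepsilon)^2/16$ to the expected loss. The result is the new
$F$.

Let $y_j$ be the expectation of $\Delta$ after $j$ rounds. By Jensen's inequality,
\[
y_{j+1}\le y_j-\frac{\gamma'^2}8\,(y_j^2-2\varepsilon^2).
\]
While $y_j\ge2\varepsilon$, the reciprocal $1/y_j$ grows by at least
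$\gamma'^2/16$ in each round. If $y_j\le2\varepsilon$, then
$y_{j+1}\le3\varepsilon$. So $y_j\le3\varepsilon$ after
$\lceil8/(\gamma'^2\varepsilon)\rceil$ rounds, and we output $\hat\Theta=F$. The
number of draws is at most
\[
(B\kappa)^{O(1)}\cdot\frac1{\gamma'^2\varepsilon}\cdot
\frac{N^{1+18\delta}}{\gamma'\varepsilon}\cdot\frac1{\varepsilon^2}
=(B\kappa)^{O(1)}\,\frac{N^{1+36\delta}}{\varepsilon^4}.
\]
This proves part (c). In all three parts there are $\mathrm{poly}(N)$ calls to
Algorithm~\ref{alg:weak}, which gives the running time. \qed

\section{Conclusion}

Sign representable matrices of finite precision can be completed from nearly
linearly many entries, at rank-free rates and under arbitrary sampling, without
exponential search. A sampling distribution that destroys the margin must reveal
enough about the hidden vectors to restore it.

Several questions remain. We do not know whether polynomial time is possible,
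whether the dependence on $B$ can be removed, or whether $d^{K/2+\delta}$ entries
suffice for odd $K$. Noise with unknown, entry-dependent variance and no
replication is not covered. The hardness of learning halfspaces with Massart noise
\citep{diakonikolas2022} suggests that this case behaves differently when the rank
grows.

\begin{thebibliography}{99}\small

\bibitem[Alman et~al.(2026)]{alman2026}
Alman, J., Patel, S., and Servedio, R.~A. (2026).
Learning functions of halfspaces. arXiv:2603.08700.

\bibitem[Alon and Naor(2006)]{alon2006}
Alon, N. and Naor, A. (2006).
Approximating the cut-norm via Grothendieck's inequality.
\emph{SIAM Journal on Computing}, 35(4):787--803.

\bibitem[Arora et~al.(2015)]{arora2015}
Arora, S., Barak, B., and Steurer, D. (2015).
Subexponential algorithms for unique games and related problems.
\emph{Journal of the ACM}, 62(5).

\bibitem[Barak and Moitra(2016)]{barak2016}
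Barak, B. and Moitra, A. (2016).
Noisy tensor completion via the sum-of-squares hierarchy. In \emph{COLT}.

\bibitem[Bhangale and Kopparty(2015)]{bhangale2015}
Bhangale, A. and Kopparty, S. (2015).
The complexity of computing the minimum rank of a sign pattern matrix.
arXiv:1503.04486.

\bibitem[Blum et~al.(1998)]{blum1998}
Blum, A., Frieze, A., Kannan, R., and Vempala, S. (1998).
A polynomial-time algorithm for learning noisy linear threshold functions.
\emph{Algorithmica}, 22:35--52.

\bibitem[Cai and Zhou(2013)]{cai2013}
Cai, T. and Zhou, W.-X. (2013).
A max-norm constrained minimization approach to 1-bit matrix completion.
\emph{Journal of Machine Learning Research}, 14:3619--3647.

\bibitem[Chatterjee(2015)]{chatterjee2015}
Chatterjee, S. (2015).
Matrix estimation by universal singular value thresholding.
\emph{Annals of Statistics}, 43(1):177--214.

\bibitem[Davenport et~al.(2014)]{davenport2014}
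Davenport, M.~A., Plan, Y., van~den Berg, E., and Wootters, M. (2014).
1-bit matrix completion. \emph{Information and Inference}, 3(3):189--223.

\bibitem[Diakonikolas et~al.(2022)]{diakonikolas2022}
Diakonikolas, I., Kane, D.~M., Manurangsi, P., and Ren, L. (2022).
Cryptographic hardness of learning halfspaces with Massart noise.
In \emph{NeurIPS}.

\bibitem[Diakonikolas et~al.(2021)]{diakonikolas2021}
Diakonikolas, I., Kane, D.~M., and Tzamos, C. (2021).
Forster decomposition and learning halfspaces with noise. In \emph{NeurIPS}.

\bibitem[Dunagan and Vempala(2008)]{dunagan2008}
Dunagan, J. and Vempala, S. (2008).
A simple polynomial-time rescaling algorithm for solving linear programs.
\emph{Mathematical Programming}, 114:101--114.

\bibitem[Ehrenfeucht et~al.(1989)]{ehrenfeucht1989}
Ehrenfeucht, A., Haussler, D., Kearns, M., and Valiant, L. (1989).
A general lower bound on the number of examples needed for learning.
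\emph{Information and Computation}, 82(3):247--261.

\bibitem[Forster(2002)]{forster2002}
Forster, J. (2002).
A linear lower bound on the unbounded error probabilistic communication
complexity. \emph{Journal of Computer and System Sciences}, 65(4):612--625.

\bibitem[Friedman et~al.(2000)]{friedman2000}
Friedman, J., Hastie, T., and Tibshirani, R. (2000).
Additive logistic regression: a statistical view of boosting.
\emph{Annals of Statistics}, 28(2):337--407.

\bibitem[Ganti et~al.(2015)]{ganti2015}
Ganti, R., Balzano, L., and Willett, R. (2015).
Matrix completion under monotonic single index models. In \emph{NIPS}.

\bibitem[Globus-Harris et~al.(2023)]{globus2023}
Globus-Harris, I., Harrison, D., Kearns, M., Roth, A., and Sorrell, J. (2023).
Multicalibration as boosting for regression. In \emph{ICML}.

\bibitem[Hatami et~al.(2022)]{hatami2022}
Hatami, H., Hosseini, K., and Lovett, S. (2022).
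Sign-rank vs.\ discrepancy. \emph{Theory of Computing}, 18(19).

\bibitem[Haussler(1995)]{haussler1995}
Haussler, D. (1995).
Sphere packing numbers for subsets of the Boolean $n$-cube with bounded
Vapnik--Chervonenkis dimension.
\emph{Journal of Combinatorial Theory, Series A}, 69(2):217--232.

\bibitem[Hazan et~al.(2012)]{hazan2012}
Hazan, E., Kale, S., and Shalev-Shwartz, S. (2012).
Near-optimal algorithms for online matrix prediction. In \emph{COLT}.

\bibitem[Kalai(2004)]{kalai2004}
Kalai, A. (2004). Learning monotonic linear functions. In \emph{COLT}.

\bibitem[Kolla(2011)]{kolla2011}
Kolla, A. (2011). Spectral algorithms for unique games.
\emph{Computational Complexity}, 20(2):177--206.

\bibitem[Lee and Wang(2021)]{lee2021}
Lee, C. and Wang, M. (2021).
Beyond the signs: nonparametric tensor completion via sign series.
arXiv:2102.00384.

\bibitem[Luo and Gao(2024)]{luo2024}
Luo, Y. and Gao, C. (2024).
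Computational lower bounds for graphon estimation via low-degree polynomials.
\emph{Annals of Statistics}, 52(5).

\bibitem[Montgomery and Vaughan(1973)]{montgomery1973}
Montgomery, H.~L. and Vaughan, R.~C. (1973).
The large sieve. \emph{Mathematika}, 20(2):119--134.

\bibitem[Natarajan et~al.(2013)]{natarajan2013}
Natarajan, N., Dhillon, I.~S., Ravikumar, P., and Tewari, A. (2013).
Learning with noisy labels. In \emph{NIPS}.

\bibitem[Srebro et~al.(2004)]{srebro2004}
Srebro, N., Alon, N., and Jaakkola, T. (2004).
Generalization error bounds for collaborative prediction with low-rank matrices.
In \emph{NIPS}.

\bibitem[Srebro and Shraibman(2005)]{srebro2005}
Srebro, N. and Shraibman, A. (2005).
Rank, trace-norm and max-norm. In \emph{COLT}.

\bibitem[Tropp(2012)]{tropp2012}
Tropp, J.~A. (2012).
User-friendly tail bounds for sums of random matrices.
\emph{Foundations of Computational Mathematics}, 12(4):389--434.

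\end{thebibliography}
\end{document}
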